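# A Short Convergence Proof for the Compressed Momentum-based Single-Point Zeroth-Order Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the convergence theorem of Chen et al. (2025) for distributed nonconvex optimization with compression, momentum and single-point function queries. The consensus error is bounded by squaring the update equation and summing over time, with no coupled recursions and no parameters to tune. The original theorem follows on its whole parameter range. The proof also covers every number of iterations and consensus step sizes that do not depend on it. For these step sizes it gives the rate $\mathcal O(T^{-1/4})$ to stationarity and the rate $\mathcal O(T^{-1/2})$ to a neighborhood of stationarity.

## 1. Introduction

In distributed optimization, agents minimize the average of their private costs by exchanging messages with their neighbors. Two restrictions are common in practice: a link carries few bits, and an agent observes only noisy function values.

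For the first restriction, Koloskova et al. (2019) introduced a gossip scheme that compresses the difference between each state and a public copy of it. Koloskova et al. (2020) extended its analysis to nonconvex costs. Singh et al. (2021) added momentum, which Yu et al. (2019) had studied with exact communication. These analyses of compression rest on coupled recursions for the consensus error and the compression error, which are combined into a contraction.

For the second restriction, Flaxman et al. (2004) estimated a gradient from one function value, and Mhanna and Assaad (2023) used such an estimator over a network. Chen et al. (2025) treated both restrictions with the Compressed Momentum-based Single-Point Zeroth-Order (CMSPZO) algorithm. Their proof, the only one we know for their theorem, bounds the estimator in terms of the consensus error. The coupled recursions then acquire memory. Closing them takes eight Young parameters, a two-sided condition on the consensus step size, and twelve lower bounds on the number of iterations $T$.

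In this paper we prove that theorem directly. There are three contributions.

- We apply the assumed moment bound at the query point. The bound on the estimator then does not involve the consensus error.
- We also dispense with the coupled recursions, which Koloskova et al. (2020) and Singh et al. (2021) need even when second moments are bounded. Squaring the update produces the squared increments of the iterates, and these absorb the compression error.
- We recover Theorem 1 of Chen et al. (2025), with the dependence on the initial point made explicit, under the single condition $\gamma_x\le\omega/(4\lambda)$ on the consensus step size.

Several ideas are borrowed. The Taylor estimate of the bias is as in Mhanna and Assaad (2023). The auxiliary sequence that removes momentum appears in Yu et al. (2019), Singh et al. (2021) and Chen et al. (2025). Charging compression error to increments comes from the error-feedback analyses of Richtárik et al. (2021) and Gruntkowska et al. (2023). The telescoping step is the classical energy estimate for the implicit Euler method (Thomée, 2006). For pure consensus, step sizes of order $\omega/\lambda$ were already obtained by Zhang et al. (2021) with a weighted Lyapunov function. Every estimate we need is proved below.

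*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $x_1,\dots,x_n\in\mathbb R^d$, the matrix $\mathbf x\in\mathbb R^{n\times d}$ has rows $x_i^\top$, their average is $\bar x$, and every row of $\bar{\mathbf x}$ is $\bar x^\top$. For a random vector or matrix $Z$, and for a sequence $(Z_t)$ of them, we write
$$
\|Z\|_{\mathbb E}=\big(\mathbb E\|Z\|_F^2\big)^{1/2},\qquad
\|Z\|_T=\Big(\sum_{t=0}^{T-1}\|Z_t\|_{\mathbb E}^2\Big)^{1/2}.
$$
Both are $L^2$ norms, so both satisfy the triangle inequality.

## 2. Preliminaries and problem formulation

The setting and the numbering of the assumptions follow Chen et al. (2025).

### 2.1 Problem Formulation

A group of $n\ge2$ agents seeks to solve
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x,\xi_i)].
$$

**Assumption 1.** $\mathbb E_{\xi_i}[f_i(x,\xi_i)^2]\le\gamma_1$ for all $i$ and $x$.

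**Assumption 2.** Each $f_i(\cdot,\xi_i)$ is Lipschitz with constant $L_{f_1}>0$.

**Assumption 3.** Each $F_i$ is twice continuously differentiable, with $\|\nabla^2F_i(x)\|\le L_{f_2}$ for all $x$.

### 2.2 Graph Theory

The agents form a connected undirected graph. Its weights $w_{ij}$ are positive on the edges and on the diagonal, and zero elsewhere.

**Assumption 4.** $\mathbf W=[w_{ij}]$ satisfies $\mathbf W=\mathbf W^\top$ and $\mathbf W\mathbf 1=\mathbf 1$.

Let $\delta=1-|\lambda_2(\mathbf W)|\in(0,1]$ be the spectral gap. Put $\mathbf L=\mathbf I-\mathbf W$ and $\lambda=\|\mathbf L\|\le2$. Then $\mathbf L\mathbf 1=\mathbf 0$, and the other eigenvalues of $\mathbf L$ lie in $[\delta,\lambda]$. Hence $\mathbf L$ is positive semidefinite and
$$
\delta\|\mathbf x-\bar{\mathbf x}\|_F\le\|\mathbf L\mathbf x\|_F\le\lambda\|\mathbf x\|_F. \tag{1}
$$

### 2.3 Zeroth-Order Optimization

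With smoothing radius $\gamma_g>0$, agent $i$ forms the estimator
$$
g_{i,t}=\frac d{\gamma_g}\big(f_i(x_{i,t}+\gamma_gu_{i,t},\xi_{i,t})+\varphi_{i,t}\big)u_{i,t}. \tag{2}
$$
Let $\mathcal L_t$ be the $\sigma$-algebra generated by all randomness before iteration $t$. The sample $\xi_{i,t}\sim\mathcal D_i$ is independent of $\mathcal L_t$.

**Assumption 5.** The noises $\varphi_{i,t}$ have mean zero and variance $\vartheta_1$, and are uncorrelated across agents.

**Assumption 6.** The direction $u_{i,t}$ is drawn independently of $\mathcal L_t$ and of the other samples. Its coordinates are i.i.d. and symmetric, $\mathbb E[u_{i,t}u_{i,t}^\top]=\sigma_1\mathbf I$ with $\sigma_1>0$, and $\|u_{i,t}\|\le\sigma_2$.

Define the positive constants $G$, $B$ and $H$ by
$$
G^2=\frac{2d^2\sigma_2^2(\gamma_1+\vartheta_1)}{\gamma_g^2},\qquad
B=\frac{\gamma_g\sigma_2^3L_{f_2}}{2\sigma_1},\qquad H=d\sigma_2^2L_{f_1}.
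$$

**Lemma 1.** Under Assumptions 1, 3, 5 and 6,
$$
\|g_{i,t}\|_{\mathbb E}\le G,\qquad
\Big\|\frac{\mathbb E[g_{i,t}\mid\mathcal L_t]}{d\sigma_1}-\nabla F_i(x_{i,t})\Big\|\le B.
$$

**Proof.** Deferred to Appendix 6.1.

**Remark 1.** Chen et al. state Assumption 1 for an unrestricted $x$ and use it as a second-moment bound at the iterates. If it is granted only at the iterates, Assumption 2 gives $\|g_{i,t}\|_{\mathbb E}\le G+H$. The proofs below then apply with $G+H$ in place of $G$ and give the same orders.

### 2.4 Compression Operators

**Definition 1.** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a compression operator with parameter $\omega\in(0,1]$ if, for every $x$,
$$
\mathbb E_{\mathcal C}\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2.
$$

Each call uses fresh randomness, and $\mathcal C$ acts on matrices row by row. Since $\sqrt{1-\omega}\le1-\omega/2$, conditioning on a random input $\mathbf y$ gives
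$$
\|\mathbf y-\mathcal C(\mathbf y)\|_{\mathbb E}\le(1-\omega/2)\|\mathbf y\|_{\mathbb E}. \tag{3}
$$

## 3. Main results

Section 3.1 recalls the algorithm. Section 3.2 states two lemmas and then the convergence results.

### 3.1 Algorithm Description

**Algorithm 1** (CMSPZO; Chen et al., 2025). Choose $\gamma_x,\eta,\gamma_g>0$, $\beta\in[0,1)$ and any $\mathbf x_0$. Set $\mathbf x_{-1}=\hat{\mathbf x}_{-1}=\mathbf m_{-1}=\mathbf 0$. For $t=0,\dots,T-1$, compute $\mathbf g_t$ from (2) and update
$$
\begin{aligned}
\mathbf m_t&=\beta\mathbf m_{t-1}+\mathbf g_t,\\
\mathbf x_{t+\frac12}&=\mathbf x_t-\eta(\beta\mathbf m_t+\mathbf g_t),\\
\hat{\mathbf x}_{t+1}&=\hat{\mathbf x}_t+\mathcal C(\mathbf x_{t+\frac12}-\hat{\mathbf x}_t),\\
\mathbf x_{t+1}&=\mathbf x_{t+\frac12}-\gamma_x\mathbf L\hat{\mathbf x}_{t+1}.
\end{aligned} \tag{4}
$$

The original description does not specify $\hat{\mathbf x}_0$. We allow any square-integrable choice made before the first iteration, such as $\mathbf 0$ or $\mathcal C(\mathbf x_0)$. By Lemma 1, (3) and induction, all iterates are square integrable.

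### 3.2 Supporting Lemmas

Let $\alpha=\eta/(1-\beta)$, and denote the increment and the compression error by
$$
\boldsymbol\Delta_t=\mathbf x_t-\mathbf x_{t-1},\qquad \mathbf e_t=\mathbf x_t-\hat{\mathbf x}_t.
$$
The initial data and the local steps enter the estimates through
$$
r_0=\|\mathbf x_0\|_F+\|\hat{\mathbf x}_0\|_{\mathbb E},\qquad R=(r_0^2+nT\alpha^2G^2)^{1/2}.
$$
Both lemmas hold under Assumptions 1 and 3–6.

**Lemma 2** (Compression error). $\ \frac\omega2\|\mathbf e\|_T\le\|\boldsymbol\Delta\|_T+2R$.

**Lemma 3** (Consensus error). If $\gamma_x\lambda\le\omega/4$, then $\gamma_x^2\delta^2\|\mathbf x-\bar{\mathbf x}\|_T^2\le8R^2$.

**Proof.** Both are deferred to Appendix 6.1.

The two quantities to be bounded are
$$
Q_T=\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|x_{i,t}-\bar x_t\|^2,\qquad
P_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2.
$$

**Theorem 1.** Let Assumptions 1 and 3–6 hold, and let $f^*=\inf f>-\infty$. For any $T\ge1$, run Algorithm 1 with
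$$
0<\gamma_x\le\frac{\omega}{4\lambda},\qquad \eta=(1-\beta)\sqrt{\frac nT},
$$
so that $\alpha=\sqrt{n/T}$. Then
$$
Q_T\le\frac{8(r_0^2+n^2G^2)}{\gamma_x^2\delta^2\,T}, \tag{5}
$$
$$
P_T\le\frac{2(f(\bar x_0)-f^*)}{d\sigma_1\sqrt{nT}}+2B^2+\frac{\alpha L_{f_2}G^2}{d\sigma_1}
+\frac{\alpha^2\beta^4L_{f_2}^2G^2}{(1-\beta)^2}+\frac{2L_{f_2}^2}{n}Q_T. \tag{6}
$$

**Proof.** Deferred to Appendix 6.2.

Chen et al. (2025) assume $m_2<\gamma_x<m_1$ and $T>\tilde\varepsilon_1$. With $\phi=32nd^2\sigma_2^2L_{f_1}^2/(T\gamma_g^2)$, their lower limit $m_2>0$ is of order $\phi^{1/2}$, and
$$
m_1^3=\frac{3\phi\omega^3}{2\big(\delta^3\omega^3+500\delta\lambda^2+(1500+25\omega^2)\phi\delta\lambda^2\big)}.
$$
Their threshold $\tilde\varepsilon_1$ is the maximum of twelve numbers, among which are
$$
c_4=\frac{48nd^2\sigma_2^2L_{f_1}^2}{\delta^3\gamma_g^2},\qquad
c_{10}=\frac{25nd^2\sigma_1^2L_{f_2}^2\beta^8}{(1-\beta)^4},\qquad
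c_{11}=\frac{4d^4\sigma_1^2L_{f_2}^4}{n}.
$$
Both of their bounds contain the positive factor $K=\ell_3/(1-\rho_1)$ from their Appendix 6.4. In terms of $K$, their constants $d_1$ and $d_2$ are given by
$$
d_1=\frac{(16L_{f_2}+128nK)H^2}{d\sigma_1},\qquad
\frac{d_2}{\gamma_g^2}=\frac{(16L_{f_2}+128nK)G^2}{d\sigma_1}. \tag{7}
$$

**Corollary 1** (Theorem 1 of Chen et al., 2025). Let Assumptions 1–6 hold and $f^*>-\infty$. Let $T>\tilde\varepsilon_1$, $0<\gamma_x<m_1$ and $\eta=(1-\beta)\sqrt{n/T}$, and put $\theta=r_0^2/(nH)^2$. Then
$$
Q_T\le\theta\,\frac{16n^2KH^2}{T}+\frac{32n^2Kd^2\sigma_2^2(\gamma_1+\vartheta_1)}{T\gamma_g^2}, \tag{8}
$$
$$
P_T\le\frac{\sigma_2^6L_{f_2}^2}{2\sigma_1^2}\gamma_g^2+\frac{2(f(\bar x_0)-f^*)}{d\sigma_1\sqrt{nT}}
+\theta d_1\sqrt{\frac nT}+\frac{d_2}{\gamma_g^2}\sqrt{\frac nT}. \tag{9}
$$
Both bounds remain true if $K$ is replaced by the smaller number $1/(2\gamma_x^2\delta^2)$.

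**Proof.** Deferred to Appendix 6.3.

**Remark 2.** Term by term, (8) and (9) are the conclusions (21) and (22) of Chen et al.:
$$
Q_T=\mathcal O\Big(\frac1T\Big)+\mathcal O\Big(\frac1{T\gamma_g^2}\Big),
$$
$$
P_T=\mathcal O(\gamma_g^2)+\mathcal O\Big(\frac1{\sqrt{nT}}\Big)+\mathcal O\Big(d_1\sqrt{\frac nT}\Big)+\mathcal O\Big(\frac{d_2}{\gamma_g^2}\sqrt{\frac nT}\Big).
$$
The explicit inequalities in their appendix are (8) and (9) with $\theta=1$ and with the first two terms of (9) doubled. The factor $\theta$ does not depend on $T$, $\gamma_g$ or $\gamma_x$, and it vanishes for a zero start. Some such factor is necessary, because the summand $t=0$ of $Q_T$ can be arbitrarily large.

**Remark 3.** For fixed $\gamma_g$, the condition $\gamma_x<m_1$ forces $\gamma_x\to0$, so $K$, $d_1$ and $d_2$ grow with $T$. Section 4 shows that the constant in the consensus bound must indeed grow in that range. Theorem 1 also permits a fixed $\gamma_x$, which gives constants independent of $T$.

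**Corollary 2.** In Theorem 1, let $\gamma_x$ be fixed. Then, with constants independent of $T$ and $\gamma_g$,
$$
Q_T=\mathcal O\Big(\frac{1+\gamma_g^{-2}}T\Big),\qquad
P_T=\mathcal O\Big(\gamma_g^2+\frac{1+\gamma_g^{-2}}{\sqrt T}\Big).
$$
In particular, $\gamma_g=T^{-1/8}$ gives $Q_T=\mathcal O(T^{-3/4})$ and $P_T=\mathcal O(T^{-1/4})$.

**Proof.** Insert $G^2=\mathcal O(\gamma_g^{-2})$ and $B^2=\mathcal O(\gamma_g^2)$ into (5) and (6). ∎

## 4. An example

This section justifies Remark 3 and is not used in the proofs.

Take $n=2$, $d=1$, $w_{ij}=1/2$, $\mathcal C(x)=x$, $\beta=0$, $\gamma_g=1$, $\eta=\sqrt{2/T}$, $f_i\equiv0$ and a zero start. Let all $u_{i,t}$ and $\varphi_{i,t}$ be independent uniform signs. Assumptions 1–6 hold with all constants equal to one.

The difference $y_t=x_{1,t}-x_{2,t}$ satisfies
$$
y_{t+1}=(1-\gamma_x)\big(y_t-\eta(g_{1,t}-g_{2,t})\big),
$$
where the $g_{i,t}$ are independent uniform signs. Therefore
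$$
TQ_T=\frac12\sum_{t=0}^{T-1}\mathbb E[y_t^2]=2\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)(1-\gamma_x)^{2k}.
$$
Here $m_2=\Theta(T^{-1/2})$ and $m_1=\Theta(T^{-1/3})$, so $(m_2,m_1)$ is nonempty for large $T$. For $\gamma_x$ in this interval, each fixed summand tends to one, and hence $TQ_T\to\infty$. The constant hidden in the original consensus bound must therefore depend on $\gamma_x$, as it does through $K$ both in Chen et al. and in (8).

## 5. Conclusion

We proved the convergence theorem for CMSPZO from a moment bound at the query point, one energy estimate and one descent inequality. The argument covers the original parameter range and also fixed consensus step sizes, with no lower bound on $T$. The consensus estimate uses only the second moments of the local steps, so it applies to any estimator whose second moment is bounded.

## 6. Appendix

### 6.1 Proof of Lemmas 1–3

**1) Proof of Lemma 1.** The query point is independent of $\xi_{i,t}$, so Assumption 1 applies to it. Together with $(a+b)^2\le2a^2+2b^2$ and $\|u_{i,t}\|\le\sigma_2$, this gives $\mathbb E\|g_{i,t}\|^2\le G^2$.

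Write $x=x_{i,t}$ and $u=u_{i,t}$. By Assumption 3,
$$
F_i(x+\gamma_gu)=F_i(x)+\gamma_gu^\top\nabla F_i(x)+\zeta,\qquad |\zeta|\le\tfrac12L_{f_2}\gamma_g^2\sigma_2^2.
$$
Since $u$ is centered and independent of $\mathcal L_t$ and the other samples,
$$
\mathbb E[g_{i,t}\mid\mathcal L_t]=\frac d{\gamma_g}\mathbb E_u[F_i(x+\gamma_gu)u]
=d\sigma_1\nabla F_i(x)+\frac d{\gamma_g}\mathbb E_u[\zeta u].
$$
The last term has norm at most $d\sigma_1B$. ∎

**2) Proof of Lemma 2.** For $t\ge1$, let $\mathbf v_t=-\eta(\beta\mathbf m_{t-1}+\mathbf g_{t-1})$ be the local step. Lemma 1 and the triangle inequality give
$$
\|m_{i,t-1}\|_{\mathbb E}\le\sum_{k\ge0}\beta^kG=\frac G{1-\beta},\qquad
\|\mathbf v_t\|_{\mathbb E}\le\sqrt n\,\alpha G=:r_t. \tag{10}
$$
In particular, $\sum_{t=0}^{T-1}r_t^2\le R^2$.

By (4), $\mathbf e_t=\mathbf y-\mathcal C(\mathbf y)+\boldsymbol\Delta_t-\mathbf v_t$ with $\mathbf y=\mathbf e_{t-1}+\mathbf v_t$. Hence (3) gives
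$$
\|\mathbf e_t\|_{\mathbb E}\le(1-\omega/2)\|\mathbf e_{t-1}\|_{\mathbb E}+\|\boldsymbol\Delta_t\|_{\mathbb E}+2r_t.
$$
This also holds for $t=0$, because $\|\mathbf e_0\|_{\mathbb E}\le r_0$. Taking the Euclidean norm over $t=0,\dots,T-1$ and using $\mathbf e_{-1}=\mathbf 0$, we obtain
$$
\|\mathbf e\|_T\le(1-\omega/2)\|\mathbf e\|_T+\|\boldsymbol\Delta\|_T+2R,
$$
which is the claim. ∎

**3) Proof of Lemma 3.** Put $\mathbf v_0=\mathbf x_0+\gamma_x\mathbf L\hat{\mathbf x}_0$. Since $\gamma_x\lambda\le1$, we have $\|\mathbf v_0\|_{\mathbb E}\le r_0$, and so $\|\mathbf v\|_T\le R$. The last line of (4), together with this definition for $t=0$, gives
$$
\boldsymbol\Delta_t+\gamma_x\mathbf L\mathbf x_t=\mathbf v_t+\gamma_x\mathbf L\mathbf e_t,\qquad t\ge0. \tag{11}
$$
We square (11) and sum over $t$. The cross terms on the left have a nonnegative sum, because
$$
2\langle\boldsymbol\Delta_t,\mathbf L\mathbf x_t\rangle
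=\langle\mathbf x_t,\mathbf L\mathbf x_t\rangle-\langle\mathbf x_{t-1},\mathbf L\mathbf x_{t-1}\rangle+\langle\boldsymbol\Delta_t,\mathbf L\boldsymbol\Delta_t\rangle,
$$
where $\mathbf L$ is positive semidefinite and $\mathbf x_{-1}=\mathbf 0$. Using $\gamma_x\lambda\le\omega/4$ and then Lemma 2, we get
$$
\|\boldsymbol\Delta\|_T^2+\gamma_x^2\|\mathbf L\mathbf x\|_T^2
\le\Big(R+\frac\omega4\|\mathbf e\|_T\Big)^2
\le\Big(2R+\frac12\|\boldsymbol\Delta\|_T\Big)^2
\le8R^2+\frac12\|\boldsymbol\Delta\|_T^2.
$$
Thus $\gamma_x^2\|\mathbf L\mathbf x\|_T^2\le8R^2$, and (1) gives the claim. ∎

### 6.2 Proof of Theorem 1

Since $R^2=r_0^2+n^2G^2$, inequality (5) is Lemma 3.

For (6), let $z_t=\bar x_t-\alpha\beta^2\bar m_{t-1}$, so that $z_0=\bar x_0$. The consensus step preserves averages, and the momentum update gives
$$
\eta(\beta\bar m_t+\bar g_t)=\alpha\bar g_t-\alpha\beta^2(\bar m_t-\bar m_{t-1}).
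$$
Hence $z_{t+1}=z_t-\alpha\bar g_t$.

Let $p_t=\nabla f(\bar x_t)$, and define $a_t$ and $b_t$ by
$$
\nabla f(z_t)=p_t+a_t,\qquad \mathbb E[\bar g_t\mid\mathcal L_t]=d\sigma_1(p_t+b_t).
$$
The gradients are $L_{f_2}$-Lipschitz, so (10) and Lemma 1 give, respectively,
$$
\mathbb E\|a_t\|^2\le\frac{\alpha^2\beta^4L_{f_2}^2G^2}{(1-\beta)^2},\qquad
\|b_t\|^2\le2B^2+\frac{2L_{f_2}^2}n\|\mathbf x_t-\bar{\mathbf x}_t\|_F^2. \tag{12}
$$
The point $z_t$ is $\mathcal L_t$-measurable and $\|\bar g_t\|_{\mathbb E}\le G$. Smoothness of $f$ therefore yields
$$
\mathbb Ef(z_{t+1})\le\mathbb Ef(z_t)-\alpha d\sigma_1\,\mathbb E\langle p_t+a_t,p_t+b_t\rangle+\tfrac12L_{f_2}\alpha^2G^2.
$$
Now use the identity
$$
2\langle p+a,p+b\rangle=\|p\|^2-\|a\|^2-\|b\|^2+\|p+a+b\|^2
$$
and discard its last term. Summing over $t$ and dividing by $\alpha d\sigma_1T/2$ gives
$$
P_T\le\frac{2(f(\bar x_0)-f^*)}{\alpha d\sigma_1T}+\frac{\alpha L_{f_2}G^2}{d\sigma_1}
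+\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|a_t\|^2+\|b_t\|^2\big].
$$
Inserting (12) and $\alpha T=\sqrt{nT}$ proves (6). ∎

### 6.3 Proof of Corollary 1

Only a comparison of constants remains. Let $s=\gamma_x\delta$.

**(i) The step size.** The condition $T>c_4$ means $\phi<2\delta^3/3$. Hence
$$
(\lambda m_1)^3\le\frac{3\phi\omega^3\lambda}{1000\,\delta}<\frac{\omega^3}{250}<\Big(\frac\omega4\Big)^3.
$$
So Theorem 1 applies, and $s\le\gamma_x\lambda\le1/4$.

**(ii) The bounds for any $K\ge1/(2s^2)$.** Inequality (5) gives $Q_T\le16n^2K(\theta H^2+G^2)/T$, which is (8). The conditions $T>c_{10}$ and $T>c_{11}$ give
$$
\frac{\alpha\beta^4L_{f_2}}{(1-\beta)^2}\le\frac1{5d\sigma_1},\qquad
\alpha L_{f_2}^2\le\frac n{2d\sigma_1}.
$$
The last three terms of (6) therefore sum to at most
$$
\frac\alpha{d\sigma_1}\Big(\frac65L_{f_2}G^2+16nK(\theta H^2+G^2)\Big)\le\alpha\Big(\theta d_1+\frac{d_2}{\gamma_g^2}\Big),
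$$
by (7). This proves (9).

**(iii) The original value of $K$.** Dropping nonnegative terms from the definitions of $\ell_3$ and $\rho_1$ in Chen et al. (2025) leaves
$$
\ell_3\ge\Big(1+\frac2s\Big)\Big(1+\frac s2\Big)(1-s)^2\ge\frac1s,\qquad
\rho_1\ge\Big(1+\frac s2\Big)^2(1-s)^2\ge1-2s.
$$
Their positive factor $K=\ell_3/(1-\rho_1)$ is thus at least $1/(2s^2)$, so (ii) covers it. ∎
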